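# A Threshold at One Third for Multi-Step Subgradient Minimization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-step subgradient methods of Tovbis et al. update the descent direction along the current subgradient, after partially orthogonalizing it to the previous one. They do this only when the two subgradients form an obtuse angle. We ask what happens, without restarts, if acute pairs are also orthogonalized with a weight $\beta\in[0,1)$. Consider a convex function with a sharp minimum which, away from the minimum, has scale-invariant bounds on three derivatives and positively curved level surfaces. With exact one-dimensional descent, in any dimension, every non-terminating run has an error of exact order $k^{-(1-\beta)/(2-6\beta)}$ if $\beta<1/3$. The error is $\exp(-\Theta(\sqrt k))$ if $\beta=1/3$, and it decreases linearly if $\beta>1/3$. The original methods ($\beta=0$) thus have the order $k^{-1/2}$. For the corresponding functions with growth of degree $q\in(1,2)$, the threshold for guaranteed linear convergence is $(2-q)/(4-q)$. For $\beta>1/3$, we also prove linear convergence with inexact descent on a wider class, which contains the smooth strongly convex functions and the $\ell_p$ norms with $1<p<\infty$.

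**Keywords:** relaxation subgradient method; Kaczmarz algorithm; conjugate gradients; convergence rate; sharp minimum

**MSC:** 90C25; 90C30

## 1. Introduction

Subgradient minimization originates in the work of Shor [1]. Relaxation subgradient methods, which do not allow the function to increase, go back to Wolfe [2] and Lemaréchal [3]. Such a method looks for a vector $s$ that has a positive scalar product with the subgradients near the current point, and then descends along $-s$.

Tovbis et al. [4] find $s$ by a Kaczmarz iteration for the equations $(s,g_k)=1$. The subgradient $g_k$ is first partially orthogonalized to $g_{k-1}$, with a weight $\alpha_k\in[0,1]$. The case $\alpha_k=1$ appeared in [5]. For a version with restarts, convergence on strictly convex functions is proved in [4]. No rate of minimization is given there, and none of the convergence estimates depends on $\alpha_k$. The implemented version has no restarts.

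The orthogonalization in [4] is subject to a sign test: it is applied only if $(g_k,g_{k-1})<0$. The test resembles that of Camerini, Fratta and Maffioli [6], and it ensures progress towards a solution of a fixed system of inequalities. For linear equations, two-row projections are used without it [7,8]. In minimization, the test has a side effect. When the steps become short, consecutive gradients are nearly parallel, so the correction is switched off just when the method is in difficulty. This raises our question: *what does the correction do on acute pairs, and how much of it is needed?*

With no correction and exact descent, the iteration is the Fletcher–Reeves conjugate gradient method (CGM) [9]. This method converges globally when the gradient is Lipschitz [10], but Powell [11] showed that it can produce long sequences of tiny steps. The Polak–Ribière–Polyak method escapes from such sequences, and hybrids of the two were analyzed in [12]. On smooth strongly convex functions with condition number $\kappa$, Das Gupta et al. [13] gave non-asymptotic bounds for both methods. Their bound for the second method is $O(\kappa^2\log(1/\varepsilon))$ iterations.

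For norms, the closest results concern methods that store a matrix. Lewis and Overton [14] found the linear rate of quasi-Newton methods with exact descent on the Euclidean norm in the plane. Xie [15] proved convergence of BFGS on all norms. We know of no earlier study of the acute-pair correction in the family of [4], and of no exact rates for that family.

Let $\beta$ be the weight used on acute pairs. For a sharp minimum satisfying Assumption 2 below and exact descent, we determine the behavior of every infinite run (Theorem 3):

| Weight | Error $f(x_k)-f(x^*)$ |
|---|---|
| $0\le\beta<1/3$ | exact order $k^{-(1-\beta)/(2-6\beta)}$ |
| $\beta=1/3$ | $\exp(-\Theta(\sqrt k))$ |
| $1/3<\beta<1$ | decreases at least geometrically |

The exponent does not depend on the function, the dimension, the starting point or the weights on obtuse pairs. Theorem 2 gives the threshold for other degrees of growth. Theorem 1 proves linear convergence for $\beta>1/3$ under weaker assumptions and with inexact descent.

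The proof of Theorem 1 counts long steps, in the spirit of [12]. The proof of Theorem 2 adapts the virial identity and the adiabatic invariants of classical mechanics [16].

The paper is organized as follows. Section 2 states the method and the assumptions. Section 3 studies the length of the descent direction. Sections 4 and 5 prove linear convergence and the exact rates. Section 6 relates the method to the CGM. Section 7 shows by examples that the thresholds are sharp, and Section 8 concludes.

## 2. The Problem Formulation

Let $f$ be convex on $\mathbb R^n$ with a unique minimum point $x^*$. Put $F(x)=f(x)-f(x^*)$. The set $D=\{x: f(x)\le f(x_0)\}$ is compact, and we suppose that $f$ is differentiable on $D\setminus\{x^*\}$. Write $F_k=F(x_k)$ and $g_k=\nabla f(x_k)$. Let $c_k$ be the cosine of the angle between $g_k$ and $g_{k-1}$. The pair $(g_{k-1},g_k)$ is *acute* if $c_k>0$.

**Algorithm 1.**

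Input: initial point $x_0$.

1. Set $k=0$ and $s_0=0$.
2. If $x_k=x^*$, stop. Otherwise put $p_0=g_0$ if $k=0$. If $k\ge1$, choose $\alpha_k\in[0,1]$ and put
$$p_k=g_k-\alpha_k\frac{(g_k,g_{k-1})}{\|g_{k-1}\|^2}\,g_{k-1}.\tag{1}$$
3. Compute
$$s_{k+1}=s_k+\frac{1-(s_k,g_k)}{(p_k,g_k)}\,p_k.\tag{2}$$
4. Choose $\gamma_k>0$ and put $x_{k+1}=x_k-\gamma_ks_{k+1}$. Increase $k$ by one and go to step 2.

Throughout the paper, the weights satisfy
$$1-\alpha_kc_k^2\ge\theta\tag{3}$$
for a fixed $\theta\in(0,1]$. This keeps the denominator in (2) positive. Both practical rules (46) and (47) of [4] ensure (3), with $\theta$ equal to their parameter $\varepsilon p$.

By (2), $(s_{k+1},g_k)=1$, so $-s_{k+1}$ is a descent direction. Put $\sigma_k=(s_k,g_k)$. The descent is *exact* if $\gamma_k$ minimizes $f(x_k-\gamma s_{k+1})$. It is *admissible* if, for a fixed $\lambda\in(0,1)$ and whenever $x_{k+1}\ne x^*$,
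$$\sigma_{k+1}\le0,\qquad F_k-F_{k+1}\ge\lambda\gamma_k\min\{1,-\sigma_{k+1}\}.\tag{4}$$
Exact descent gives $\sigma_{k+1}=0$ and is admissible. So is every Armijo step with constant $\lambda$ that goes past the one-dimensional minimum.

If the descent is exact and $\alpha_k=0$ on acute pairs, Algorithm 1 is Algorithm 2 of [4] without restarts.

Denote by $\partial_\varepsilon f(x)$ the $\varepsilon$-subgradient set. We use two classes of functions.

**Assumption 1.** *There are $\nu\ge0$ and $0<\rho\le R$ such that*
$$\rho F(x)^\nu\le\|\nabla f(x)\|\le RF(x)^\nu,\qquad x\in D\setminus\{x^*\}.\tag{5}$$
*For each $\delta\in(0,1)$, there is $\omega(\delta)\in(0,1)$ such that, for all these $x$,*
$$\|g-\nabla f(x)\|\le\delta\|\nabla f(x)\|\quad\text{whenever } g\in\partial_\varepsilon f(x),\ \ \varepsilon\le\omega(\delta)F(x).\tag{6}$$

**Assumption 2.** *In a neighborhood of $D$ with $x^*$ removed, $f$ is of class $C^3$. There are $q\in[1,2]$ and $m,M>0$ such that in this set, with $z=x-x^*$ and $r=\|z\|$,*
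$$F(x)\ge mr^q,\qquad \|\nabla^jf(x)\|\le Mr^{q-j}\quad(j=1,2,3),\tag{7}$$
$$(\nabla^2f(x)d,d)\ge mr^{q-2}\|d\|^2\quad\text{for } d\perp\nabla f(x),\tag{8}$$
$$|(\nabla f(x),z)-qF(x)|\le MrF(x).\tag{9}$$

The case $q=1$ is that of a sharp minimum. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants never depend on iteration indices. Convexity gives $F\le(\nabla f,z)$, so (7) implies
$$F\asymp r^q,\qquad\|\nabla f\|\asymp r^{q-1}.\tag{10}$$

**Note 1.** Let $H$ be positive definite. Assumption 2 holds for $(Hx,x)^{q/2}$. It holds with $q=1$ for $(Hx,x)^{1/2}+\psi(x)$, if $\psi$ is convex, of class $C^3$, and $(H^{-1}\nabla\psi(0),\nabla\psi(0))<1$. It holds with $q=2$ for every strongly convex $C^3$ function.

Only (8) needs comment. By (10) and $F\le(\nabla f,z)$, a vector orthogonal to $\nabla f$ makes an angle bounded away from zero with the line spanned by $z$. The Hessian of $(Hx,x)^{q/2}$ is homogeneous and positive semidefinite, and its kernel lies in that line.

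**Note 2.** Assumption 1 holds in each of the following cases.

- (a) The function $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Then $\nu=1/2$, $\rho^2=2\mu$, $R^2=2L$ and $\omega(\delta)=\delta^2\mu/L$.
- (b) The function $f$ is positively homogeneous of degree $q\ge1$, and is positive and differentiable away from the origin. Then $\nu=1-1/q$.
- (c) Assumption 2 holds. Then again $\nu=1-1/q$.

Indeed, if $g\in\partial_\varepsilon f(x)$, $\|e\|=1$ and $a>0$, then
$$a\,(g-\nabla f(x),e)\le\big[f(x+ae)-f(x)-a(\nabla f(x),e)\big]+\varepsilon.$$
In case (a), the bracket is at most $La^2/2$. Hence $\|g-\nabla f(x)\|^2\le2L\varepsilon$, and we use $2\mu F\le\|\nabla f\|^2\le2LF$. In cases (b) and (c), the relations (10) hold and give (5). For $a=hr$, the bracket is $o(h)r^q$ as $h\to0$, uniformly in $x$ and $e$. We obtain (6) by choosing first $h$ and then $\omega$.

## 3. The Length of the Descent Direction

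Put $S_k=\|s_{k+1}\|^2$ and $v_k=1/\|g_k\|$. For $k\ge1$, put
$$u_k=\frac{v_{k-1}}{v_k},\qquad E_k=\frac1{1-\alpha_kc_k^2},\qquad B_k=2\alpha_kc_kE_k,\qquad A_k=1+\frac{B_k^2(1-c_k^2)}4 .$$

**Lemma 1.** *For $k\ge1$, we have $1\le A_k\le E_k$ and*
$$S_k-S_{k-1}=(1-\sigma_k)\big[A_k+\sigma_k(2E_k-A_k)-B_ku_k\big]v_k^2.\tag{11}$$
*If $\sigma_k\le0$, then*
$$S_k-S_{k-1}\le(1-\sigma_k)(A_k-B_ku_k)v_k^2,\tag{12}$$
$$S_k-S_{k-1}\le E_k(1-\sigma_k)(1+\sigma_k+2u_k)v_k^2\le\frac{(v_k+v_{k-1})^2}{\theta}.\tag{13}$$

**Proof of Lemma 1.** We omit the index $k$ on scalars. By (1), $p_k=g_k-\alpha cu\,g_{k-1}$. Since $(s_k,g_{k-1})=1$, we have
$$(p_k,g_k)=\frac1{Ev^2},\qquad\|p_k\|^2=\frac{1-2\alpha c^2+\alpha^2c^2}{v^2}=\frac A{E^2v^2},\qquad(s_k,p_k)=\sigma-\alpha cu.$$
From $\alpha^2\le\alpha$ we get $\|p_k\|^2\le(p_k,g_k)$, that is, $A\le E$. Taking the squared norm of $s_{k+1}=s_k+(1-\sigma)Ev^2p_k$ gives (11).

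Now let $\sigma\le0$. The bound $2E-A\ge E>0$ gives (12). Together with $A\le E$ and $-B\le2E$, it gives the first inequality in (13). The second follows from $E\le1/\theta$ and $ab\le(a+b)^2/4$, applied with $a=1-\sigma$ and $b=1+\sigma+2u$. □

If $c_k=u_k=1$ and $\alpha_k=\beta$, then $A_k-B_ku_k$ equals
$$\eta(\beta)=1-\frac{2\beta}{1-\beta}=\frac{1-3\beta}{1-\beta}.\tag{14}$$
Thus an exact step that hardly changes the gradient lengthens the direction if $\beta<1/3$, and shortens it if $\beta>1/3$. The next lemma shows that for $\beta\le1/3$, a slightly corrected length never decreases, even on long steps.

**Lemma 2.** *Let the descent be exact, and let $\alpha_k=\beta\le1/3$ on acute pairs. Then $W_k=S_k-v_k^2/2$ is positive and non-decreasing. If $\rho\le\|g_k\|\le R$ for all $k$, the following also hold.*

*(a) If $\beta<1/3$, then $W_k-W_{k-1}\ge(1-3\beta)/(2R^2)$.*

*(b) If $\beta=1/3$, then $W_k-W_{k-1}\ge R^{-2}$ on non-acute pairs, and $W_k-W_{k-1}\asymp\|g_k-g_{k-1}\|^2$ on acute pairs.*

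**Proof of Lemma 2.** We have $W_0=v_0^2/2>0$. By (11) with $\sigma=0$,
$$2(W_k-W_{k-1})=(2A-1-2Bu+u^2)v^2=\big[(u-B)^2+2A-1-B^2\big]v^2.$$
If $c\le0$, then $B\le0$ and $A\ge1$, so $2(W_k-W_{k-1})\ge v_k^2+v_{k-1}^2$. If $c>0$, then $\alpha=\beta$ and
$$\begin{aligned}2A-1-B^2&=E^2\big(1-2\beta c^2-2\beta^2c^2-\beta^2c^4\big)\\&=E^2\big[(1-3\beta)(1+\beta)+(1-c^2)(2\beta+3\beta^2+\beta^2c^2)\big].\end{aligned}$$
This proves monotonicity, part (a), and the first claim in (b).

Let $\beta=1/3$ and $c>0$. Then $2A-1-B^2\asymp1-c$, and
$$0\le1-B=\frac{(1-c)(3+c)}{3-c^2}\le2(1-c).$$
Since $v\asymp1$, it follows that $W_k-W_{k-1}\asymp(u-1)^2+(1-c)$. Finally,
$$\|g_k-g_{k-1}\|^2=\big[(u-1)^2+2u(1-c)\big]\|g_{k-1}\|^2$$
is of the same order, because $u\asymp1$. □

## 4. Linear Convergence of the Minimization Methods

Under Assumption 1, put
$$T_k=S_kF_k^{2\nu},\qquad K=R/\rho .$$
For admissible descent, $F_k$ is non-increasing. Therefore (5) and (13) give $T_0\le\rho^{-2}$, $u_k\le K$ and
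$$T_k\le T_{k-1}+(S_k-S_{k-1})F_k^{2\nu}\le T_{k-1}+\frac4{\theta\rho^2}.\tag{15}$$

**Theorem 1.** *Let Assumption 1 hold, let the descent be admissible, and let $\alpha_k\ge\beta$ on acute pairs, where $1/3<\beta<1$. There are $b\in(0,1]$ and $\delta\in(0,1/2)$, depending only on $\beta$ and $\theta$, such that*
$$F_k\le F_0\,(1-\omega_0)^{\,b\theta k/(5K^2)-1},\qquad\omega_0=\frac{\omega(\delta)}{1+(2+2K)/\lambda}.\tag{16}$$
*For exact descent, one may take $\omega_0=\omega(\delta)$.*

**Proof of Theorem 1.** Put $b=\min\{1,|\eta(\beta)|/2\}$. The expression $A-Bu$ is continuous on the compact set
$$\{(\alpha,c,u):\ \beta\le\alpha\le1,\ \ 0\le c\le1,\ \ 1-\alpha c^2\ge\theta,\ \ 1/2\le u\le2\}.$$
At points of this set with $c=u=1$, it equals $\eta(\alpha)\le\eta(\beta)\le-2b$. The inequality $\|g_k-g_{k-1}\|\le\delta\|g_{k-1}\|$ implies $|u_k-1|\le\delta$ and $c_k\ge\sqrt{1-\delta^2}$. Hence, by (12), we can choose $\delta$ so that
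$$\|g_k-g_{k-1}\|\le\delta\|g_{k-1}\|\quad\Longrightarrow\quad S_k-S_{k-1}\le-bv_k^2.\tag{17}$$

We may suppose that the method has not reached $x^*$ by step $k$. Call an index $i\ge1$ *productive* if $F_i\le(1-\omega_0)F_{i-1}$. We claim that $S_i-S_{i-1}\le-bv_i^2$ at every other index.

If $\sigma_i\le-2-2K$, then $1+\sigma_i+2u_i\le-1$, and the claim follows from (13). Otherwise, note that $g_i\in\partial_\varepsilon f(x_{i-1})$ with
$$\varepsilon=f(x_{i-1})-f(x_i)-(g_i,x_{i-1}-x_i)=F_{i-1}-F_i-\gamma_{i-1}\sigma_i .$$
By (4) and the non-productivity of $i$,
$$\varepsilon\le\Big(1+\frac{2+2K}\lambda\Big)(F_{i-1}-F_i)\le\omega(\delta)F_{i-1}.$$
For exact descent, $\varepsilon=F_{i-1}-F_i$, so the choice $\omega_0=\omega(\delta)$ suffices. Now (6) and (17) prove the claim.

By (5) and (15), a non-productive index decreases $T$ by at least $b/R^2$. If $P$ of the indices $1,\dots,k$ are productive, then
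$$0<T_k\le\frac1{\rho^2}+\frac{4P}{\theta\rho^2}-\frac{b(k-P)}{R^2}.$$
Thus $bk\le K^2+5K^2P/\theta$, and so $P\ge b\theta k/(5K^2)-1$. Since $F_k\le(1-\omega_0)^PF_0$, we obtain (16). □

In case (a) of Note 2, with $\kappa=L/\mu$ and exact descent, the relative error $\varepsilon$ is reached in $O(\kappa^2\log(1/\varepsilon))$ iterations. The constant depends only on $\beta$ and $\theta$.

Theorem 1 applies, in particular, if rule (46) of [4] is used on all pairs, with $\varepsilon p<2/3$. That rule chooses $\alpha_k\in\{1,1-\varepsilon p\}$.

## 5. Exact Rates of Convergence

In this section, Assumption 2 holds, the descent is exact, and $\alpha_k=\beta\in[0,1)$ on acute pairs. On other pairs, the weights are arbitrary subject to (3). We consider infinite runs and write
$$z_k=x_k-x^*,\quad r_k=\|z_k\|,\quad t_k=S_k\|g_k\|^2,\quad\tau_k=t_k^{-1/2},\quad\ell_k=\log\frac{F_k}{F_{k+1}}.$$
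Since $(s_{k+1},g_k)=1$, the number $\tau_k\in(0,1]$ is the cosine of the angle between $s_{k+1}$ and $g_k$. By (10), $t_k\asymp T_k$, where $\nu=1-1/q$. In all cases,
$$\|g_{k+1}-g_k\|\ge S_k^{-1/2}=\tau_k\|g_k\|,\tag{18}$$
because $(s_{k+1},g_k-g_{k+1})=1$.

**Lemma 3.** *There is $a>0$ such that $F_k-F_{k+1}\ge aF_k/t_k$ for all $k$. There is $t^0$ such that, whenever $t_k\ge t^0$,*
$$\|x_{k+1}-x_k\|\asymp\tau_kr_k,\qquad\|g_{k+1}-g_k\|\asymp\tau_k\|g_k\|,\tag{19}$$
$$\ell_k\asymp\tau_k^2,\qquad\gamma_k/F_k=2\ell_k\big(1+O(\tau_k)\big).\tag{20}$$

**Proof of Lemma 3.** Put $w=s_{k+1}/\|s_{k+1}\|$ and $\varphi(h)=r_k^{-q}f(x_k-hr_kw)$. By (10),
$$-\varphi'(0)=r_k^{1-q}S_k^{-1/2}\asymp\tau_k.$$
There is $h_0\in(0,1/2]$, independent of $k$, such that (7) applies along the segment $0\le h\le h_0$. On this segment, $|\varphi''|$ and $|\varphi'''|$ are bounded by a constant. Taking $h$ to be a small fixed multiple of $\tau_k$ decreases $\varphi$ by a fixed multiple of $\tau_k^2$. This proves the first claim.

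The component of $w$ along $g_k$ has length $\tau_k$. By (7) and (8), $\varphi''(0)\ge m/2$ when $t_k$ is large. After decreasing $h_0$, we have $\varphi''\ge m/4$ on $[0,h_0]$. For large $t_k$, this gives $\varphi'(h_0)>0$. The minimum point $h_k$ of $\varphi$ therefore lies in $(0,h_0)$, and $h_k\asymp\tau_k$. Together with (7) and (18), this proves (19).

On $[0,h_k]$, we have $\varphi''(h)=\varphi''(0)(1+O(\tau_k))$. Since $\varphi'(h_k)=0$,
$$\varphi(0)-\varphi(h_k)=\int_0^{h_k}h\varphi''(h)\,dh=\tfrac12h_k|\varphi'(0)|\big(1+O(\tau_k)\big).$$
Also, $\gamma_k=h_kr_kS_k^{-1/2}=r_k^qh_k|\varphi'(0)|\asymp\tau_k^2F_k$. Hence $F_k-F_{k+1}=\frac12\gamma_k(1+O(\tau_k))$, and (20) follows. □

We enlarge $t^0$ so that $t_k\ge t^0$ also implies $c_{k+1}>0$ and $F_{k+1}\ge F_k/2$. For any fixed $a>0$, we then have $F_i^a\ell_i=O(F_i^a-F_{i+1}^a)$ whenever $t_i\ge t^0$. Consequently,
$$\sum_{i:\ t_i\ge t^0}F_i^a\ell_i<\infty.\tag{21}$$

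The length of an individual step depends on the local curvature of $f$. The following lemma shows that this dependence cancels over many steps. Put
$$\zeta=\frac{2(\eta(\beta)+1-q)}q=\frac{2\big[(2-q)-\beta(4-q)\big]}{q(1-\beta)}.\tag{22}$$

**Lemma 4.** *For sufficiently large $t^0$, if $t_i\ge t^0$ for $j\le i<k$, then*
$$\log\frac{T_k}{T_j}=\zeta\log\frac{F_j}{F_k}+O\Big(1+\sum_{i=j}^{k-1}\tau_i\ell_i\Big).\tag{23}$$

**Proof of Lemma 4.** Fix $i$ with $j\le i<k$, and write $\eta=\eta(\beta)$. By (19), $c_{i+1}=1-O(\tau_i^2)$ and $u_{i+1}=1+O(\tau_i)$. The pair is acute, so $\alpha_{i+1}=\beta$. Therefore
$$p_{i+1}=(1-\beta)g_i+O(\tau_i\|g_i\|),\qquad E_{i+1}=\frac1{1-\beta}+O(\tau_i^2).$$
Using (2), (11) and $v_i^2/S_i=\tau_i^2$, we obtain
$$s_{i+2}-s_{i+1}=v_i^2g_i+O(\tau_iv_i),\qquad\log\frac{S_{i+1}}{S_i}=\eta\tau_i^2+O(\tau_i^3).\tag{24}$$

Define $U_i=(s_{i+1},z_i)$ and $V_i=U_i/(F_iS_i)$. By (10), $F_i\asymp r_i\|g_i\|$, so $V_i=O(\tau_i)$. In particular, the whole sequence $V$ is bounded. Since $z_{i+1}=z_i-\gamma_is_{i+1}$,
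$$U_{i+1}-U_i=(s_{i+2}-s_{i+1},z_{i+1})-\gamma_iS_i.$$
By (24), (19) and (9), the first term on the right equals $v_i^2F_i\big(q+O(\tau_i+r_i)\big)$. Dividing by $F_iS_i$ and using (20) gives
$$\frac{U_{i+1}}{F_iS_i}-V_i=q\tau_i^2-2\ell_i+O\big((\tau_i+r_i)\ell_i\big).$$
In particular, $U_{i+1}/(F_iS_i)=O(\tau_i)$. Moreover, $F_{i+1}S_{i+1}=F_iS_i(1+O(\tau_i^2))$. Replacing $U_{i+1}/(F_iS_i)$ by $V_{i+1}$ thus causes an error $O(\tau_i^3)=O(\tau_i\ell_i)$, and
$$q\tau_i^2=2\ell_i+V_{i+1}-V_i+O\big((\tau_i+r_i)\ell_i\big).\tag{25}$$

Now $\log(T_{i+1}/T_i)=\log(S_{i+1}/S_i)-2\nu\ell_i$. Substituting (24) and (25), we find
$$\log\frac{T_{i+1}}{T_i}=\zeta\ell_i+\frac\eta q(V_{i+1}-V_i)+O\big((\tau_i+r_i)\ell_i\big).$$
Sum over $i$. The terms in $V$ telescope to a bounded quantity. The sum of $r_i\ell_i$ is bounded by (21), because $r_i\asymp F_i^{1/q}$. This proves (23). □

**Theorem 2.** *Let Assumption 2 hold, let the descent be exact, and let $\alpha_k=\beta\in[0,1)$ on acute pairs. Put*
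$$\beta_q=\frac{2-q}{4-q}.$$
*Every infinite run has the following properties.*

*(a) If $\beta>\beta_q$, then $\sup_kF_{k+1}/F_k<1$.*

*(b) If $\beta<\beta_q$ and the sequence $t_k$ is bounded, then $\sup_kF_{k+1}/F_k<1$.*

*(c) If $\beta<\beta_q$ and the sequence $t_k$ is unbounded, then $F_k\asymp k^{-1/\zeta}$, with $\zeta$ given by (22).*

**Proof of Theorem 2.** By Lemma 3, boundedness of $t_k$ implies $\sup F_{k+1}/F_k<1$. This proves (b).

The number $\zeta$ has the sign of $\beta_q-\beta$, so it is non-zero. Since $T_i\asymp t_i$, Lemma 4 provides constants $T^*$ and $C$ with the following property. If $T_i\ge T^*$ for $j\le i<k$, then $t_i\ge t^0$ for these $i$, and
$$\Big|\log\frac{T_k}{T_j}-\zeta\log\frac{F_j}{F_k}\Big|\le C+\frac{|\zeta|}2\log\frac{F_j}{F_k}.\tag{26}$$

Let us prove (a), where $\zeta<0$. Suppose $T_k\ge T^*$, and take the least $j$ such that $T_i\ge T^*$ for all $j\le i\le k$. By (15),
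$$T_j\le\max\{T_0,\ T^*+4/(\theta\rho^2)\}.$$
By (26), $T_k\le e^CT_j$. Hence $T_k$ and $t_k$ are bounded, which proves (a).

Let us prove (c), where $\zeta>0$. Choose $j$ with $T_j\ge e^CT^*$. Induction using (26) gives
$$T_k\ge e^{-C}T_j\,(F_j/F_k)^{\zeta/2}\ge T^*\qquad\text{for all } k\ge j.$$
Thus $\tau_k=O(F_k^{\zeta/4})$, and $\sum_{k\ge j}\tau_k\ell_k<\infty$ by (21). Lemma 4 now yields $T_k\asymp F_k^{-\zeta}$, and (20) gives $\ell_k\asymp F_k^\zeta$. Therefore
$$F_{k+1}^{-\zeta}-F_k^{-\zeta}=F_k^{-\zeta}\big(e^{\zeta\ell_k}-1\big)\asymp1\qquad(k\ge j).$$
Summation gives $F_k^{-\zeta}\asymp k$. □

At a sharp minimum, case (b) cannot occur, and the critical weight can be treated as well.

**Theorem 3.** *Let Assumption 2 hold with $q=1$, let the descent be exact, and let $\alpha_k=\beta$ on acute pairs. For every infinite run, as $k\to\infty$,*
$$\begin{aligned}&F_k\asymp k^{-(1-\beta)/(2-6\beta)}&&\text{if }\ 0\le\beta<1/3,\\&\log(F_0/F_k)\asymp\sqrt k&&\text{if }\ \beta=1/3,\\&\sup\nolimits_kF_{k+1}/F_k<1&&\text{if }\ 1/3<\beta<1.\end{aligned}$$

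**Proof of Theorem 3.** Here $\beta_1=1/3$ and $\|g_k\|\asymp1$. The third statement is Theorem 2(a).

If $\beta<1/3$, Lemma 2(a) shows that $t_k\asymp S_k\to\infty$. Theorem 2(c) applies, with $1/\zeta=(1-\beta)/(2-6\beta)$.

Let $\beta=1/3$. If $S_k$ were bounded, then Lemma 2(b) and (18) would bound the increments of $W_k$ from below by a positive constant. This is impossible, since $W_k\le S_k$. As $W_k$ is monotone and $S_k=W_k+O(1)$, we conclude that $t_k\asymp W_k\to\infty$.

For large $k$, all pairs are therefore acute. Lemma 2(b) and (19) give
$$W_{k+1}-W_k\asymp\|g_{k+1}-g_k\|^2\asymp1/W_k.$$
Hence $W_k\asymp\sqrt k$. By (20), $\ell_k\asymp k^{-1/2}$, and summation completes the proof. □

## 6. Correlation with the Conjugate Gradient Method

With exact descent and $\alpha_k=0$ for all $k$, Formula (2) reads $s_{k+1}=s_k+g_k/\|g_k\|^2$. Then $-\|g_k\|^2s_{k+1}$ is the Fletcher–Reeves direction. Theorems 2 and 3 with $\beta=0$ therefore apply to that method too.

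The acute-pair correction preserves two classical properties of the Fletcher–Reeves method.

**Note 3.** On a strictly convex quadratic function, with exact descent, the gradients of the CGM are mutually orthogonal. By induction, $c_k=0$ and $p_k=g_k$ in Algorithm 1, whatever the weights. The iterates coincide with those of the CGM, and the minimum is found in at most $n$ steps. This is the argument of Theorem 5 in [4], which does not need the sign test.

**Note 4.** Zoutendijk's argument [10] also carries over. Let $f$ be possibly non-convex, with an $L$-Lipschitz gradient and a bounded set $D$. Let $\gamma_k$ be a global minimum point along the ray, and stop the method if $g_k=0$. Each step decreases $f$ by at least $1/(2LS_k)$, so $\sum1/S_k<\infty$. If $\inf\|g_k\|>0$, then (13), which does not use convexity, gives $S_k=O(k)$. This is a contradiction. Thus $\liminf\|g_k\|=0$ on every infinite run, for all weights satisfying (3).

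## 7. Examples

Theorems 2 and 3 concern infinite runs. The following examples show that the slow rates actually occur. In both, the descent is exact and $\alpha_k=\beta$ on acute pairs.

**Example 1.** Let $f(x)=(Hx,x)^{1/2}$ on $\mathbb R^n$, $n\ge2$. Suppose that the extreme eigenvalues of $H$ satisfy $0<m_H<M_H<2m_H$. Let $\beta\le1/3$, and let $x_0\ne0$ be any point that is not an eigenvector of $H$. We show that the run is infinite.

Since $g_0$ is not parallel to $x_0$, we have $x_1\ne0$. Also, $c_1=0$, so $W_1=v_0^2+v_1^2/2$. By Lemma 2 and the bound $\|\nabla f\|^2\le M_H$,
$$S_k\ge W_1+v_k^2/2\ge2/M_H\qquad(k\ge1).$$
If $x_{k+1}=0$, then $x_k=\gamma_ks_{k+1}$. In that case $\gamma_k=(g_k,x_k)=f(x_k)\ge\sqrt{m_H}\,\|x_k\|$, so $S_k\le1/m_H<2/M_H$. This is a contradiction.

Theorem 3 therefore applies from almost every starting point. For instance, the weights $\beta=0$, $1/5$ and $1/4$ give errors of exact order $k^{-1/2}$, $k^{-1}$ and $k^{-3/2}$. In particular, the bound $1/3$ in Theorem 1 cannot be lowered, and the inequality $\beta>1/3$ must be strict.

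**Example 2.** Let $1\le q<2$ and $\beta<\beta_q$. On $\mathbb R^2$, put
$$f(x)=\|x\|^q+\big(\max\{x^{(1)}-1,0\}\big)^4,$$
where $x^{(1)}$ is the first coordinate. Assumption 2 holds by the reasoning of Note 1. The example is modeled on Powell's slow planar orbit [11]. A convex perturbation outside the unit ball is used to start a slow orbit of another method in [17].

Take $x_0=(2,a)$ with small $a>0$. The first search line misses the origin but meets the open unit disc, so $0<\|x_1\|<1$. Each iterate from $x_1$ on is the point of its search line nearest to the origin.

Put $\xi_k=\sqrt{t_k-1}$. Since $c_1=0$, we have $\xi_1=\|g_1\|/\|g_0\|>0$. Suppose that $k\ge1$ and $\xi_k>0$. Then $x_{k+1}\ne0$, and with $c=c_{k+1}$,
$$c=\frac{\xi_k}{\sqrt{1+\xi_k^2}},\qquad t_k=\frac1{1-c^2},\qquad u_{k+1}=c^{q-1}.$$
By (11), $t_{k+1}=u_{k+1}^2t_k+A_{k+1}-B_{k+1}u_{k+1}$. Subtracting one from this leaves a perfect square, and we obtain
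$$\xi_{k+1}=\xi_k\left|c^{q-2}-\frac{\beta(1-c^2)}{1-\beta c^2}\right|.$$
Convexity of $y\mapsto y^{(q-2)/2}$ gives $c^{q-2}\ge1+(2-q)(1-c^2)/2$. Hence
$$\xi_{k+1}\ge\xi_k\left(1+\frac{\chi}{1+\xi_k^2}\right),\qquad\chi=\frac{2-q}2-\frac\beta{1-\beta}.$$
The condition $\beta<\beta_q$ is equivalent to $\chi>0$. The run is therefore infinite, and $\xi_k\to\infty$. By Theorem 2(c), $F_k\asymp k^{-1/\zeta}$. Thus the threshold $\beta_q$ is sharp for every $q\in[1,2)$.

## 8. Conclusions

At a sharp minimum satisfying Assumption 2, with exact descent and no restarts, the order of convergence is decided by the weight on acute pairs. The sign test sets this weight to zero, and every infinite run of the original family then has an error of order $k^{-1/2}$. Any fixed weight in $(1/3,1)$ gives linear convergence, and no smaller fixed weight guarantees it. The change requires no additional stored vector or gradient evaluation, and it keeps finite termination on quadratic functions.

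The slow rates concern the method without restarts. Under Assumption 1, an exact steepest descent step reduces the error by a fixed factor, so periodic restarts also give linear convergence. Our results do not cover functions with kinks away from the minimum point, such as the $\ell_1$ norm, or the line search with two subgradients implemented in [4]. The rate at the critical weight $\beta=\beta_q$ for $q>1$ is also left open.
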